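# The effect of Schweitzer's transformation on successive approximations in Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive approximations for a two-person zero-sum Markov game are often computed after Schweitzer's transformation, which lets the system stand still with probability $\alpha$. We ask how far the approximations for the transformed game can be from those for the original one at equal expected playing time $n$. The known general bound has order $\sqrt n$. For games with a fixed number $N\ge2$ of states we replace it by $(\log n)^{N-2}$ times the span of the first increment, with a constant depending only on $N$. No chain structure is assumed. For each $N\geq3$ and each $\alpha$ this order is attained in the worst case, by games whose actions and rewards depend on $n$. With three more states the same order is reached with rewards in $[-1,1]$ and zero scrap vector.

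## 1. Introduction, Notation and a First Comparison

This paper asks in what sense a Markov game and its aperiodic transform have the same successive approximations. Van der Wal [12] applies the transformation of Schweitzer [9] to average reward games. He observes that one step in the transformed game is exactly a fraction $1-\alpha$ of a step in the original game, so that their functional equations are equivalent. It is then natural to compare $n$ steps in the original game with $n/(1-\alpha)$ steps in the transformed one.

If the functional equation has a solution, lemma 3 of [12] bounds the difference in terms of that solution. But a solution need not exist, and when it does its span may be arbitrarily large. The best uniform estimate that we know has order $\sqrt n$. It goes back to Chernoff [4] and Miyadera and Oharu [7], and was developed for games by Vigeral [13] and by Sorin and Vigeral [10], who follow Neyman [8] in reading $1-\alpha$ as the duration of a stage. It holds in every Banach space and ignores the number of states. The expansion of Bewley and Kohlberg [2] describes the $n$-stage values of one finite game up to $O(\log n)$, with constants depending on that game.

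In section 2 we show that with $N$ states the difference is $O((\log n)^{N-2})$, uniformly in the game and in $\alpha$ once the first increment is normalized. The same proof gives convergence of order one, up to logarithms, as the stage duration vanishes. In section 3 we show that the exponent $N-2$ is exact. In section 4 we consider bounded rewards.

The same exponent is known from the coin problem, in which a branching program of width $N$ must detect the bias of a coin; see Brody and Verbin [3], Steinberger [11], and Cohen, Ganor and Raz [5]. That problem suggested our result, and section 3 uses the alternating AND–OR amplification familiar from it and from Ajtai and Ben-Or [1]. The upper bounds for the coin problem concern one prescribed program. Here the players choose different strategies in the two games, and we use a different argument.

The game has states $1,\dots,N$, with $N\ge2$. In state $i$ the players $P_1$ and $P_2$ choose actions $k$ and $l$ from finite sets. Then $P_1$ receives $r(i,k,l)$ from $P_2$, and the next state is $j$ with probability $p(j|i,k,l)$. Put
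$$(Uv)(i)=\operatorname{val}_{k,l}\Big[r(i,k,l)+\sum_jp(j|i,k,l)v(j)\Big],$$
so that $U^nv$ is the value of the $n$-stage game with scrap vector $v$.

Let $0<\alpha<1$ and $\beta=1-\alpha$. The transformed game has rewards $\beta r$ and transition probabilities $\alpha\delta_{ij}+\beta p$. Its operator is
$$U_\beta=(1-\beta)I+\beta U .$$
We also write $U_1=U$. For $w\in\mathbb R^N$ let $\Delta w$ and $\nabla w$ be the largest and smallest components, $\operatorname{sp}(w)=\Delta w-\nabla w$, and $\|w\|$ the maximum norm. The vector of ones is $\mathbf 1$.

**Lemma 1.** *Let $0<\beta\le1$.*

i) *$\Delta(U_\beta v-U_\beta w)\le\Delta(v-w)$ and $\|U_\beta v-U_\beta w\|\le\|v-w\|$.*

ii) *If $w=U_\beta^mv$, then $\nabla(Uv-v)\mathbf 1\le Uw-w\le\Delta(Uv-v)\mathbf 1$.*

iii) *For any vectors $w_0,\dots,w_m$ we have $\|w_m-U_\beta^mw_0\|\le\sum_{j<m}\|w_{j+1}-U_\beta w_j\|$.*

**Proof.** The operator $U_\beta$ is monotone and commutes with adding constants, which gives i). Repeated application of i) to $U_\beta v$ and $v$, in both orders, gives ii). Part iii) follows from i) by induction. □

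For comparison with what follows, proposition 3.11 of [13] gives
$$\|U^nv-U_\beta^mv\|\le\|Uv-v\|\sqrt{(n-\beta m)^2+n+\beta^2m}.\tag{1.1}$$

## 2. The Difference is at most Polylogarithmic

We first reduce the problem to a statement about functions on a lattice. Suppose $\|Uv-v\|\le1$. Put $x_t=U^tv$ for $t\ge0$ and $x_t=v+|t|\mathbf 1$ for $t<0$, so that $x_t\le Ux_{t-1}$ for all $t\in\mathbb Z$. For $s\ge0$ put
$$y_s=U_{1/2}^sv,\qquad \varphi(t,s)=\Delta(x_t-y_s).$$
Then $\varphi(t,0)\le|t|$. Since $x_t-y_s\le\frac12(Ux_{t-1}-Uy_{s-1})+\frac12(x_t-y_{s-1})$, we have
$$\varphi(t,s)\le\tfrac12\varphi(t-1,s-1)+\tfrac12\varphi(t,s-1)\qquad(s\ge1).\tag{2.1}$$
Inequalities of this type underlie the square root estimates in [6] and [13].

The number of states enters as follows. Say that the points $(t,s)$ and $(t',s')$ *conflict* if
$$\varphi(t,s)+\varphi(t',s')>\varphi(t,s')+\varphi(t',s).$$
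Two points at which the maximum defining $\varphi$ is attained in the same state cannot conflict. So there are no $N+1$ pairwise conflicting points. (This is a max-plus form of the fooling set argument of communication complexity.) In theorem 2 we will deduce that, for an absolute constant $C$,
$$\varphi(t,s)\le|t-s/2|+C^{N-1}(\log(s+3))^{N-2}.\tag{2.2}$$
Granting this, we obtain our main result.

**Theorem 1.** *There is a constant $C_N$, depending only on $N$, such that the following hold for every game with $N$ states, all $v\in\mathbb R^N$, all $0<\beta\le1$ and all integers $m,n\ge0$.*

i) $\|U^nv-U_\beta^mv\|\le|n-\beta m|\,\|Uv-v\|+C_N(\log(n+3))^{N-2}\operatorname{sp}(Uv-v)$.

ii) *If $u'=Uu-u$ and $u(0)=v$, then*
$$\|U_\beta^mv-u(\beta m)\|\le C_N\,\beta\,(\log(m+3))^{N-2}\operatorname{sp}(Uv-v).$$

**Proof.** Subtract from all rewards the midpoint $g$ of $[\nabla(Uv-v),\Delta(Uv-v)]$. This changes the difference in i) by $(n-\beta m)g\mathbf 1$ and leaves that in ii) unchanged. Also $|g|+\frac12\operatorname{sp}(Uv-v)=\|Uv-v\|$. The case of zero span is now trivial, so after scaling we may assume $\Delta(Uv-v)=1$ and $\nabla(Uv-v)=-1$.

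Let $K(s)$ be the last term of (2.2). That inequality, and the same inequality with the players interchanged, give $\|U^mv-U_{1/2}^{2m}v\|\le K(2m)$. Apply this to $U_{\beta/2^j}$, whose first increment has norm $\beta2^{-j}$:
$$\big\|U_{\beta/2^j}^{2^jm}v-U_{\beta/2^{j+1}}^{2^{j+1}m}v\big\|\le\beta2^{-j}K(2^{j+1}m)\le\beta2^{-j}(j+2)^{N-2}K(m).$$
As $U$ is Lipschitz, these Euler approximations converge to $u(\beta m)$ when $j\to\infty$. Summation over $j$ proves ii).

For i), use ii) for $U^nv$ and for $U_\beta^{m_0}v$, where $m_0=\lfloor n/\beta\rfloor$. By lemma 1 ii) and passage to the limit,
$$\|U_\beta^mv-U_\beta^{m_0}v\|\le|n-\beta m|+1,\qquad\|u(n)-u(\beta m_0)\|\le1.$$
Finally, $\log(m_0+3)\le(1+\log\frac1\beta)\log(n+3)$, and $\beta(1+\log\frac1\beta)^{N-2}$ is bounded on $(0,1]$. □

We turn to (2.2). A *subsolution* is a real function $\varphi$ on $\mathbb Z\times\{0,1,\dots\}$ that satisfies (2.1) and for which $\varphi(t,0)/(1+|t|)$ is bounded above. The point $(t,s)$ lies in *row* $s$ and has *position* $\sigma=t-s/2$. Functions of $\sigma$ will also be read as functions of the point. Subtracting an affine function of $\sigma$, or multiplying by a positive constant, preserves subsolutions and conflicts.

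By (2.1), the expectation of $\varphi$ does not decrease along the *backward walk*, which moves to the preceding row and changes its position by $\pm\frac12$ with equal probabilities. One such step multiplies the expectation of $W(\sigma)=\lambda\cosh((\sigma-c)/\rho)$ by $\cosh(1/(2\rho))\le e^{1/(8\rho^2)}$. Hence, for $\ell$ affine and $\lambda\ge0$,
$$\varphi\le\ell+W\ \text{ on row }s\quad\Longrightarrow\quad\varphi\le\ell+e^{j/(8\rho^2)}W\ \text{ on row }s+j.\tag{2.3}$$
For the conclusion at a given point, the hypothesis is needed only at positions within distance $j/2$.

The plan is to show that a rise of $\varphi$ at one scale forces a rise at a scale smaller by a factor of order $\log n$. It also supplies one point that conflicts with all points found at the smaller scales.

Fix $n\ge3$. Let $Z$ be a point with position $c$ in a row $b\le n$, and let $\rho\ge1$. Define $\eta(s)$ as the supremum of $\mathbb E\varphi(X)$ over finitely supported random points $X$ of row $s$ satisfying
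$$\mathbb E\,\sigma(X)=c,\qquad\mathbb E\cosh\frac{\sigma(X)-c}\rho\le3.\tag{2.4}$$
Call $a<b$ a *starting row* for $(Z,\rho)$ if $\eta(a)<\varphi(Z)$ and $\eta(a)<\eta(s)$ for all $a<s\le b$.

**Lemma 2.** *For each row $a$ there are an affine function $\ell$ and a function $W=\lambda\cosh((\sigma-c)/\rho)$, with $\lambda\ge0$, such that*
$$\varphi\le\ell+W\ \text{ on row }a,\qquad\eta(a)=\ell(c)+3\lambda .$$
*If $a$ is a starting row, then $\lambda>0$ and $b-a>8\rho^2$.*

**Proof.** Regard the supremum as a function of the two right-hand sides in (2.4). It is concave, finite near $(c,3)$, and nondecreasing in its second argument. So it has a supergradient $(p,\lambda)$ at $(c,3)$, with $\lambda\ge0$. Applied to point masses, the supergradient inequality reads
$$\varphi\le\eta(a)+p(\sigma-c)+\lambda\big(\cosh((\sigma-c)/\rho)-3\big).$$
This is the first assertion. For a starting row, (2.3) gives $3\lambda<\varphi(Z)-\ell(c)\le\lambda e^{(b-a)/(8\rho^2)}$, and the second follows. □

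We call $(\ell,W)$ a *barrier* for row $a$. With $V=\cosh((\sigma-c)/R)$, we say that $\varphi$ *rises at scale $R$ from row $a_0<b$ to $Z$* if
$$\varphi\le V\text{ on row }a_0,\qquad\varphi\le4V\text{ on rows }a_0,\dots,b,\qquad\varphi(Z)>3.\tag{2.5}$$
The next lemma is where the logarithm appears.

**Lemma 3.** *There are absolute constants $A\ge6$ and $C_0\ge2$ with the following property. Suppose (2.5) holds and $A\le\rho\le R/(C_0\log n)$. Then $(Z,\rho)$ has a starting row $a\ge a_0$, with barrier $(\ell,W)$, such that every point in rows $a,\dots,b$ with $\varphi\ge\ell+W/2$ satisfies $|\sigma-c|\le R$ and $\varphi\ge-A$.*

**Proof.** Since $\rho\le R/2$, any $X$ satisfying (2.4) has $\mathbb EV(X)\le1+2(\rho/R)^2\le\frac32$. Thus $\eta(a_0)\le\frac32$, while $\eta(b)>3$. Let $a$ be the last row in $[a_0,b]$ with
$$\eta(a)\le2+\frac{\rho^2}{\rho^2+b-a}.$$
The right-hand side increases with $a$ and equals $3$ at $b$. So $a$ is a starting row, and $\eta(s)>2$ for $a<s\le b$.

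Put $\tau=b-a$ and $q=\tau/\rho^2>8$. By the choice of $a$ and by (2.3),
$$\frac{\rho^2}{(\rho^2+\tau)^2}\le\eta(a+1)-\eta(a)\le3\lambda\big(e^{1/(8\rho^2)}-1\big)\le\frac\lambda{2\rho^2}.$$
Hence $\lambda\ge q^{-2}$.

We claim that, for $K\ge1$ and $\rho$ large in terms of $K$, the following holds with a constant $C(K)$ depending only on $K$.

> $(*)$ If $\rho/2\le D\le\min(R,K\sqrt\tau)$, then on each side of $c$ there is a position with $D\le|\sigma-c|\le2D$ at which $\ell+W\ge-C(K)$.

Let $j=\min(\tau,\lceil D^2\rceil)$, so that $D/K\le\sqrt j\le2D$. Choose $X$ in row $a+j$ satisfying (2.4) and $\mathbb E\varphi(X)>0$. Let $Y$ be the result of $j$ steps of the backward walk from $X$. Then $\mathbb E\varphi(Y)>0$ and $\mathbb EV(Y)\le\frac32e^{1/4}<2$. So the nonnegative variable $(4V-\varphi)(Y)$ has mean at most $8$.

With probability at least $\frac12$ we have $|\sigma(X)-c|\le3\rho\le6D$. By the central limit theorem, $Y$ therefore falls in each of the two intervals in $(*)$ with probability at least some $p(K)>0$. Each interval thus contains a point of row $a$ with $\ell+W\ge\varphi\ge-8/p(K)$. This proves $(*)$.

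First take $K=1$ and $D=\rho/2$. At the two positions obtained, $W\le2\lambda$, so $\ell\ge-C(1)-2\lambda$ there and hence also at $c$. Since $\ell(c)+3\lambda\le3$, it follows that $\lambda$, $|\ell(c)|$ and $\rho|\ell'|$ are bounded by absolute constants.

Now consider a point as in the statement, with position $c+x$. From $\ell+W/2\le4V\le4\cosh(x/(2\rho))$ we get
$$\lambda\cosh(x/\rho)\le C_1\cosh(x/(2\rho))$$
with $C_1$ absolute. Therefore $\cosh(x/(2\rho))\le C_1q^2$, and $|x|\le C_0\rho\log q$ for an absolute $C_0\ge2$. This defines $C_0$; so far we have used only $\rho\le R/2$. As $\log q\le\min(\log n,\sqrt q)$, we obtain $|x|\le\min(R,C_0\sqrt\tau)$.

It remains to bound $\ell_x:=\ell(c+x)$ from below, since $\varphi\ge\ell_x$ at our point. This is already done if $|x|\le6\rho$ or $\ell_x\ge0$. Otherwise $(*)$, with $K=C_0$ and $D=|x|/4$, gives a position $c+y$ with $y$ between $x/4$ and $x/2$. There
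$$\ell(c+y)\le3+\frac{\ell_x}4,\qquad W(c+y)\le\frac{W(c+x)}{16}\le\frac{4V(c+x)-\ell_x}8\le1-\frac{\ell_x}8 .$$
So $-C(C_0)\le4+\ell_x/8$. A sufficiently large absolute $A$ meets all requirements. □

Let $H(k,R)$ denote the following statement.

> Whenever a subsolution satisfies (2.5) with $b\le n$, rows $a_0,\dots,b$ contain $k$ pairwise conflicting points with $\varphi\ge-A$ and $|\sigma-c|\le R$, whose rows differ by at most $R$.

**Lemma 4.** *$H(2,100)$ holds.*

**Proof.** Let $R=100$. Let $\bar\varphi_s$ be the piecewise linear interpolation of row $s$, as a function of position, and put $B=100V-98\ge2V$. Then $\bar\varphi_{a_0}<B$ and $\bar\varphi_b(c)>B(c)$. Take the first $s>a_0$ for which $\bar\varphi_s-B$ is positive somewhere.

Since $\bar\varphi_s\le5V$, positivity occurs only where $|\sigma-c|<R/3$, and there $|B'|\le1$. Let $\sigma_0$ maximize $\bar\varphi_s-B$. At the positions of row $s$, (2.1) says that $\bar\varphi_s\le\bar\varphi_{s-1}\le B$. So $\sigma_0$ lies strictly between the positions of two points $(t,s)$ and $(t+1,s)$, and $\bar\varphi_s$ has slope $B'(\sigma_0)$ between them. Both points therefore have $\varphi\ge1$. By (2.1) at $(t+1,s)$ and $4V\le8$, the points $(t,s-1)$ and $(t+1,s-1)$ have $\varphi\ge-6$.

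Suppose neither diagonal of this rectangle is a conflicting pair. Then
$$\varphi(t+1,s)-\varphi(t,s)=\varphi(t+1,s-1)-\varphi(t,s-1).$$
Together with (2.1) at $(t+1,s)$, this gives $\frac12(\varphi(t,s)+\varphi(t+1,s))\le\varphi(t,s-1)$. Thus $\bar\varphi_s\le\bar\varphi_{s-1}$ at the midpoint as well as at both ends of the interval containing $\sigma_0$. Both functions are affine on each half, so $\bar\varphi_s(\sigma_0)\le B(\sigma_0)$, a contradiction. □

Put $\gamma=10^{-4}$ and $\varepsilon=\gamma/(A+45)$.

**Lemma 5.** *Suppose $R\ge100$ and $H(k,R)$ holds. Put $\rho=R/\varepsilon$, and let $a$ be a starting row for $(Z,\rho)$ with barrier $(\ell,W)$. Then rows $a,\dots,b$ contain $k+1$ pairwise conflicting points with $\varphi\ge\ell+W/2$, whose rows differ by at most $\rho$.*

**Proof.** Subtracting $\ell$, we assume $\ell=0$. Let $\omega(s)$ be the least $\omega\ge0$ with $\varphi\le\omega W$ on row $s$. Then $\omega(a)\le1$ and $\omega(b)>3$. Put $\delta=\lfloor\rho/8\rfloor$. By (2.3), $\omega$ grows by at most a factor $1+\varepsilon/10$ over $2\delta$ or fewer rows.

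Let $b'$ be the first row after $a$ with $\omega(b')>1+3\varepsilon$. Then $a+\delta<b'<b-\delta$, and
$$\omega(a+\delta)\le1+\tfrac12\varepsilon,\qquad\omega(s)\le1+\tfrac72\varepsilon\quad(a\le s\le b'+\delta).\tag{2.6}$$

*The first $k$ points.* Choose $Z'$ in row $b'$, with position $z$, at which $\varphi>(1+3\varepsilon)W$. Let $T$ be the tangent to $W$ at $z$, and put
$$\varphi^*=\frac{\varphi-T}{\varepsilon W(z)},\qquad V^*=\cosh\frac{\sigma-z}R .$$
We have $W/W(z)\le e^{|\sigma-z|/\rho}\le2^\varepsilon V^*$. Integrating $W''=W/\rho^2$ twice gives
$$\frac{W-T}{W(z)}\le2\Big(\cosh\frac{\sigma-z}\rho-1\Big)\le2\varepsilon^2V^*.$$
So $\varphi\le(1+\theta\varepsilon)W$, with $\theta\geq0$, implies $\varphi^*\le(2\varepsilon+2^\varepsilon\theta)V^*$. By (2.6), $\varphi^*$ rises at scale $R$ from row $a+\delta$ to $Z'$.

Thus $H(k,R)$ gives $k$ pairwise conflicting points in rows $a+\delta,\dots,b'$. Their positions are within $\varepsilon\rho$ of $z$, and their rows are within $\varepsilon\rho$ of the row $s_0$ of one of them. At these points
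$$\varphi\ge T-A\varepsilon W(z)\ge(1-(A+1)\varepsilon)W(z)\ge(1-\gamma)W.$$

*One more point.* Since $a$ is a starting row, there is an $X$ in row $s_0+\delta$ satisfying (2.4) with $\mathbb E\varphi(X)>3\lambda$. Put $\xi=(\sigma(X)-c)/\rho$ and $\zeta=(z-c)/\rho$, and let $E$ be the event $|\xi-\zeta|\ge\frac12$. We claim that
$$\mathbb E[\cosh\xi;E]\ge\tfrac14 .$$
Otherwise both $\mathbb P(E)$ and $|\mathbb E[\xi;E]|$ are below $\frac14$. Then $\mathbb E\xi=0$ forces $|\zeta|\le\frac56$, whence $\mathbb E\cosh\xi\le\cosh\frac43+\frac14<2.3$. But (2.6) gives $(1+4\varepsilon)\mathbb E\cosh\xi>3$.

The nonnegative variable $((1+4\varepsilon)W-\varphi)(X)$ has mean at most $12\varepsilon\lambda$. By the claim, row $s_0+\delta$ contains a point with $|\sigma-z|\ge\rho/2$ and $\varphi\ge(1-44\varepsilon)W$. If it lies to the left of $z$, call it $P$. If it lies to the right, the local form of (2.3) gives a point $P$ in row $s_0-\delta$ with $\sigma\ge z+3\rho/8$ and $\varphi\ge(1-45\varepsilon)W$. In both cases $\varphi\ge(1-\gamma)W$ at $P$.

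*The conflicts.* Pair $P$ with any of the first $k$ points, and let $\sigma_1<\sigma_2$ be the two positions. By construction the left point lies in the later row. The rows differ by $2d$, where $\rho/32\le d\le\rho/8$, and $\sigma_2-\sigma_1\ge\rho/4\ge2d$. Interchanging the two $s$-coordinates produces points at positions $\sigma_1+d$ and $\sigma_2-d$, where $\varphi\le(1+\gamma)W$ by (2.6). With $w=(\sigma_2-\sigma_1)/2\ge d$,
$$\frac{W(\sigma_1)+W(\sigma_2)}{W(\sigma_1+d)+W(\sigma_2-d)}=\frac{\cosh(w/\rho)}{\cosh((w-d)/\rho)}\ge\cosh\frac1{32}>\frac{1+\gamma}{1-\gamma}.$$
So the two points conflict. □

**Theorem 2.** *Let $N\ge2$. A subsolution with $\varphi(t,0)\le|t|$ and without $N+1$ pairwise conflicting points satisfies (2.2).*

**Proof.** Let $Z$ have row $b$ and position $c$, and take $n=b+3$. Put
$$R_2=100,\qquad\rho_k=R_k/\varepsilon,\qquad R_{k+1}=C_0\rho_k\log n.$$
Lemmas 3 and 5, used with $\rho=\rho_k$, show that $H(k,R_k)$ implies $H(k+1,R_{k+1})$. By lemma 4, $H(N,R_N)$ holds.

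Take $\rho=\rho_N$. From $|\sigma|\le|c|+\rho\cosh((\sigma-c)/\rho)$ we get $\eta(0)\le|c|+3\rho$. If $\varphi(Z)>|c|+3\rho$, the last row $a\le b$ with $\eta(a)\le|c|+3\rho$ is a starting row, and lemma 5 gives $N+1$ pairwise conflicting points. Hence
$$\varphi(Z)\le|c|+3\rho_N=|c|+\frac{300}\varepsilon\Big(\frac{C_0\log n}\varepsilon\Big)^{N-2}.\qquad\square$$

Theorem 1 is now proved. It uses only that $U$ is monotone and commutes with adding constants. It therefore also holds for infinite action sets, whenever the one-stage games have finite values.

**Remark.** Theorem 2 also applies to implicit schemes. Consider a norm that is the maximum of $N$ linear functionals, an m-accretive operator $\mathcal A$ with resolvents $J_\beta=(I+\beta\mathcal A)^{-1}$, and $0\ne y\in\mathcal Ax$. Put
$$\varphi(t,s)=\frac{\|J_\beta^tx-J_{\beta/2}^sx\|}{\beta\|y\|}\quad(t\ge0),\qquad\varphi(t,s)=\varphi(0,s)+|t|\quad(t<0).$$
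For $t\ge1$, (2.1) follows from the resolvent identity $J_\beta=J_{\beta/2}\circ\frac12(I+J_\beta)$. Successive $J_\beta$-iterates of $x$ differ by at most $\beta\|y\|$, for every $\beta$. This gives (2.1) for $t\le0$, and also $\varphi(t,0)\le|t|$. Points with the same maximizing functional do not conflict. Summing as in theorem 1, we find for the semigroup $S$ generated by $-\mathcal A$ that
$$\|J_{t/m}^mx-S(t)x\|\le C_N\,\frac tm\,(\log(m+3))^{N-2}\|y\|.$$
The general estimate of Crandall and Liggett [6] has order $t/\sqrt m$.

## 3. The Exponent N − 2 is Attained

In this section $N\ge3$. We first construct a sequence of averaging operations whose outcome is very sensitive to the speed at which they are performed. We then build a game whose increments carry out these operations, and show that a change of $\beta$ acts like a change of speed.

A *move* $(i,j,\tau)$, with $|i-j|=1$ and duration $\tau\in(0,\infty]$, performed at *speed* $z>0$, replaces the component $g_i$ of a vector $g$ by
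$$e^{-z\tau}g_i+(1-e^{-z\tau})g_j .$$
A *program* is a finite sequence of moves. Let $G(z)$ be its result when applied at speed $z$ to the vector $g^0$ with $g^0_i=(i-1)/(N-1)$.

**Lemma 6.** *For all large $L$ there is a program of $M$ moves, with $e^L\le M\le e^{2NL}$ and all durations at most $M$, such that $\|G'(1)\|\ge L^{N-2}/8$.*

**Proof.** At first we allow infinite durations. For consecutive states $(i_0,\dots,i_k)$, in increasing or decreasing order, we define a program $\Pi_k$ that replaces all these components by $a_kg_{i_0}+(1-a_k)g_{i_k}$ and changes no others.

The program $\Pi_1$ consists of $(i_0,i_1,L)$ and $(i_1,i_0,\infty)$. The program $\Pi_{k+1}$ repeats the following $M_k$ times: perform $(i_k,i_{k+1},\infty)$, then run $\Pi_k$ on $(i_k,\dots,i_0)$. It ends with $(i_{k+1},i_k,\infty)$. Thus
$$a_1(z)=e^{-zL},\qquad a_{k+1}(z)=(1-a_k(z))^{M_k}.$$

Put $b_k=-\log a_k$. Choose $M_k$ minimal with $b_{k+1}(1)\ge L$ if $k<N-2$, and minimal with $b_{N-1}(1)\ge1$ if $k=N-2$. Then $b_k(1)\in[L,L+1]$ for $k\le N-2$, and $b_{N-1}(1)\in[1,2]$. Since $a/(1-a)\ge-\log(1-a)$,
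$$|b_{k+1}'|=M_k\frac{a_k}{1-a_k}|b_k'|\ge b_{k+1}|b_k'| .$$
Hence $|a_{N-1}'(1)|\ge e^{-2}L^{N-2}$. Running $\Pi_{N-1}$ on $(1,\dots,N)$ gives $G=(1-a_{N-1})\mathbf 1$.

We have $M_k\le Le^{L+1}+1$ and $M_{N-2}\ge e^L/2$. The length of $\Pi_{k+1}$ lies between $M_k$ and $2M_k$ times that of $\Pi_k$. This gives the bounds on $M$.

Finally, replace the infinite durations by $M$. Each move is a stochastic matrix whose derivative at $z=1$ has norm at most $1$. The replacement changes such a matrix by at most $2e^{-M}$ and its derivative by at most $2Me^{-M}$. So $G'(1)$ changes by at most $4M^2e^{-M}$, which tends to zero. □

Put $\Lambda=M^2$ and $\mu=M^{-6}$. We perform the $k$-th move $(i_k,j_k,\tau_k)$ during an interval $[t_{k-1},t_k]$ of length $\tau_k/\mu$, with $t_0=0$. Thus $t_M\le M^8$. On this interval let $Q(t)$ be the matrix for which $(Qg)_{i_k}=\mu(g_{j_k}-g_{i_k})$ and the other components of $Qg$ vanish. After $t_M$ let $Q=0$.

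Solve $\dot g^z=zQg^z$ with initial value $g^0$, and put
$$g=g^1,\qquad d=\frac{\partial g^z}{\partial z}\Big|_{z=1},\qquad u(t)=\int_0^tg .$$
Then $\|g\|\le1$, $\|d\|\le M$ and $\dot d=Q(d+g)$. For $t\ge t_M$ we have $d(t)=G'(1)$.

A move $(i,j,\tau)$ multiplies the gap between components $i$ and $j$ by $e^{-z\tau}$. The amount removed is added to the gap on the other side of $i$, if there is one. So $g^z_{i+1}(t)-g^z_i(t)$ is a nonempty sum of positive terms, each a constant times at most $M$ factors $e^{-z\tau}$ or $1-e^{-z\tau}$ with $0<\tau\le M$. The logarithmic derivative of each factor at $z=1$ is at most $M$ in absolute value. Consequently
$$g_{i+1}>g_i,\qquad|d_{i+1}-d_i|\le\Lambda(g_{i+1}-g_i).\tag{3.1}$$

In particular the differences $u_{i+1}-u_i$ increase strictly, so they can serve as clocks. Let $\pi_k$ be the nearest point projection of $\mathbb R$ onto the interval traversed by $u_{j_k}-u_{i_k}$ during $[t_{k-1},t_k]$. Define
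$$F_i(v)=g^0_i+\mu\sum_{k:\,i_k=i}\big[\pi_k(v_{j_k}-v_i)-\pi_k(0)\big],\qquad U=I+F.$$

**Lemma 7.** *$U$ is the operator of a Markov game with $N$ states and rewards at most $1+4M^2$ in absolute value. Moreover $U0=g^0$ and $F(u(t))=g(t)$.*

**Proof.** At $v=u(t)$ the $k$-th bracket is the integral of $g_{j_k}-g_{i_k}$ over $[0,t]\cap[t_{k-1},t_k]$. This gives the last two assertions.

Intervals belonging to the same ordered pair of states have disjoint interiors. So
$$F_i(v)=g_i^0+f_i^-(v_{i-1}-v_i)+f_i^+(v_{i+1}-v_i),$$
with one term absent if $i=1$ or $i=N$. Each $f$ is continuous and piecewise affine with slopes $0$ and $\mu$. It is bounded by $\mu t_M\le M^2$, and its breakpoints lie in $[-t_M,t_M]$.

Such an $f$ is the maximum of its least value and of finitely many functions $\min(c_1,\mu x+c_2)$, one for each rising piece, with $|c_1|,|c_2|\le2M^2$. Hence $(Uv)(i)$ is a finite maximum of finite minima of expressions $r+p\cdot v$, with $p$ a probability vector and $|r|\le1+4M^2$.

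Let $P_1$ choose the outer index. Let $P_2$ choose a function assigning an inner index to each outer index. The resulting matrix game has a pure saddle point with value $(Uv)(i)$. □

**Lemma 8.** *Uniformly in $0<\beta\le1$ and $m\ge0$,*
$$U_\beta^m0=u(\beta m)-\tfrac\beta2d(\beta m)+O(1/M).$$

**Proof.** Put $w=u-\frac\beta2d$, so that $w(0)=0$. We estimate the defect $w(t+\beta)-w(t)-\beta F(w(t))$ and apply lemma 1 iii).

The norm of $Q$ and the Lipschitz constant of $F$ are $O(\mu)$. So $w(t+\beta)-w(t)$ and $\beta F(w(t))$ both equal $\beta g(t)+O(\beta\mu\Lambda)$, and the defect is always $O(\beta\mu\Lambda)$.

Now let $t$ be at distance at least $2\Lambda$ from $t_0,\dots,t_M$. On $[t-2\Lambda,t+2\Lambda]$ each gap $g_{i+1}-g_i$ is constant, or decays exponentially at rate $\mu$, or is positive, increasing and concave. In each case its integral over either half of this interval is at least $\Lambda$ times its value at $t$.

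By (3.1), $w_{i+1}(t)-w_i(t)$ therefore lies in the range of $u_{i+1}-u_i$ on this interval. On these ranges the projection belonging to the current move, if any, is the identity, and all other projections are constant. Thus
$$F(w(t))=g(t)-\tfrac\beta2Qd(t).$$
On the other hand, Taylor's formula gives
$$w(t+\beta)-w(t)=\beta g+\tfrac{\beta^2}2Qg-\tfrac{\beta^2}2Q(d+g)+O(\beta\mu^2\Lambda),$$
with $g$ and $d$ evaluated at $t$. So the defect is $O(\beta\mu^2\Lambda)$, and it is zero if $t\ge t_M+2\Lambda$.

There are $O(M\Lambda/\beta)$ steps within $2\Lambda$ of some $t_k$, and $O(M^8/\beta)$ other steps before $t_M$. The defects add up to $O(M\Lambda^2\mu+M^8\mu^2\Lambda)=O(1/M)$. □

**Theorem 3.** *For $N\ge3$ there is a $c_N>0$ with the following property. For every sufficiently large $n$ there is a game with $N$ states, all transition probabilities positive and $\|U0\|=\operatorname{sp}(U0)=1$, such that*
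$$\|U^n0-U_{1-\alpha}^m0\|\ge c_N\,\alpha\,(\log n)^{N-2}-2$$
*for all $0<\alpha<1$ and all $m$ with $|n-(1-\alpha)m|\le1$.*

**Proof.** Take $L=(\log n)/(17N)$, so that $t_M\le M^8\le n^{16/17}\le n-1$. By lemma 8, whenever $j\ge t_M$ and $\beta m\ge t_M$,
$$U^j0-U_\beta^m0=u(j)-u(\beta m)-\tfrac\alpha2G'(1)+O(1/M).$$
With lemma 6 this gives
$$\|U^j0-U_\beta^m0\|\ge\frac{\alpha L^{N-2}}{16}-|j-\beta m|-O(1/M).\tag{3.2}$$
Take $j=n$. To make the transition probabilities positive, mix each of them with the uniform distribution, giving the latter weight $n^{-3}$. This changes $Uv$ by at most $2n^{-3}\|v\|$. The iterates concerned have norm at most $n+1$, so by lemma 1 iii) they change by $O(1/n)$. □

Hence for fixed $N\ge3$ and $\alpha$ the worst case has exactly the order $(\log n)^{N-2}$. The unichain assumption of [12] does not lower it.

## 4. The Model with Bounded Rewards

The games of section 3 are normalized by their first increment, as in (1.1) and theorem 1, but their individual rewards may grow with $n$. Three extra states remove this feature.

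**Theorem 4.** *For $N\ge3$ there are constants $c'_N>0$ and $C'$ with the following property. For every sufficiently large $n$ there is a game with $N+3$ states and rewards in $[-1,1]$ such that*
$$\|U^n0-U_{1-\alpha}^m0\|\ge c'_N\,\alpha\,(\log n)^{N-2}-C'$$
*for all $0<\alpha<1$ and all $m$ with $|n-(1-\alpha)m|\le1$.*

**Proof.** Put $\nu=\lfloor n^{1/4}\rfloor$. Take the game of lemma 7 with $L=(\log\nu)/(17N)$, divide its rewards by $10$, and call its operator $T$. Its rewards are at most $\nu$ in absolute value, and $0\le T0\le\mathbf 1/10$. Let $t^*=n-2\nu$ and $H=t^*/x_0$, where $x_0=1.59\ldots$ is the positive root of $x=2(1-e^{-x})$.

Add absorbing states $+$ and $-$ with rewards $1$ and $-1$. Add a state $\circ$ with reward $-1$, from which the system moves to each of $+$ and $-$ with probability $1/(2H)$ and otherwise stays. In the old states all rewards become zero, and each player gets an extra action, to quit.

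- If $P_1$ quits, the system moves to $+$ or $-$ with equal probabilities.
- If only $P_2$ quits, it moves to $+$ with probability $\frac13$ and to $\circ$ with probability $\frac23$.
- A pair of old actions with data $(r,p)$ leads to $\pm$ with probabilities $(\nu\pm r)/(2t^*)$. With the remaining probability the system moves according to $p$.

Consider the iterates with step $\beta\in(0,1]$ at times $t=\beta m\le n+1$. The states $\pm$ have values $\pm t$, and $\circ$ has value $-H(1-(1-\beta/H)^m)$. Quitting by $P_2$ is therefore worth
$$c(t)=\tfrac13\big[t-2H(1-e^{-t/H})\big]+O(1).$$
The exact sequence $c(\beta m)$ is convex and starts at zero. The displayed main term is convex and vanishes at $t^*$, with slope $(x_0-1)/3>\frac16$. So for an absolute constant $K$,
$$c(t)\le0\quad(t\le t^*-K),\qquad c(t)\ge1+\frac{t-t^*}{10}\quad(t\ge t^*+K).$$

On the old states the new operator is $\max\{0,\min\{c(t),\tilde T_tv\}\}$, where $\tilde T_t$ is obtained from $T$ by replacing each $r+p\cdot v$ by $rt/t^*+(1-\nu/t^*)\,p\cdot v$. The values of these states thus stay zero until time $t^*-K$. They are still $O(1)$ at the first multiple $t'$ of $\beta$ with $t'\ge t^*+K$.

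At time $t=t'+j\beta$ compare them with $z_j=T_\beta^j0$. By lemma 1 ii), $\|z_j\|\le\nu$ and $0\le Tz_j\le c(t)\mathbf 1$. So the new operator, applied to $z_j$, differs from $Tz_j$ by $O(\nu^2/t^*)$. As the update of the old components is nonexpansive, their values equal
$$z_j+O(1)+O(\nu^3/t^*)=z_j+O(1).$$
At the final time $j\beta=2\nu+O(1)$, both for $\beta=1$ and for $\beta=1-\alpha$. Now apply (3.2), scaled by $\frac1{10}$. □

For games with $N\ge6$ states, rewards in $[-1,1]$ and zero scrap vector, the worst case for fixed $\alpha$ thus lies between the orders $(\log n)^{N-5}$ and $(\log n)^{N-2}$. We have not determined the exact exponent under this normalization.
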